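# RENORMING FOR FINITE-DIMENSIONAL APPROXIMATION: NORM-ONE PROJECTIONS AND THE POWER TYPES OF CONVEXITY AND SMOOTHNESS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose that a Banach space has an equivalent $p$-uniformly smooth norm, an equivalent $q$-uniformly convex norm, and projections onto nested finite-dimensional subspaces that converge pointwise to the identity. We construct one equivalent norm, with the same $p$ and $q$, in which a subsequence of these subspaces consists of ranges of norm-one projections. For a prescribed Schauder basis or finite-dimensional decomposition of a superreflexive space, we make all interval projections contractive in a norm with both moduli of power type. In this case we find the critical exponents, but leave open in general whether they are attained. An application to the regularization of convex vector optimization is given.

## 1. INTRODUCTION

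Let $X$ be an infinite-dimensional real Banach space with dual $X^*$, and let $1<p\le 2\le q<\infty$. A prime marks the conjugate exponent. For a function $f$ on $X$ put
$$\Delta f(x,h)=\tfrac12\big(f(x+h)+f(x-h)\big)-f(x).$$
A norm is *$q$-uniformly convex*, respectively *$p$-uniformly smooth*, if for all $x,h$
$$\Delta\|\cdot\|^q(x,h)\ge c\|h\|^q,\qquad\text{respectively}\qquad \Delta\|\cdot\|^p(x,h)\le C\|h\|^p. \tag{1.1}$$
We abbreviate these terms to *$q$-convex* and *$p$-smooth*. They hold exactly when the modulus of convexity has power type $q$, respectively the modulus of smoothness has power type $p$. Each implies reflexivity, and a norm is $q$-convex if and only if its dual is $q'$-smooth (see [2, 11]). By [15], the normalized duality mapping $U$ then satisfies, on bounded sets, respectively
$$\langle U(x)-U(y),x-y\rangle\ge c\|x-y\|^q,\qquad \|U(x)-U(y)\|\le C\|x-y\|^{p-1}. \tag{1.2}$$

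In [14], Thuy and Buong studied a finite-dimensional version of the regularization method of [3] for finding a common minimizer of several convex functionals. They use finite-dimensional subspaces $X_n$ and bounded linear projections $P_n$ such that
$$P_nX=X_n\subset X_{n+1},\qquad P_nx\to x\quad\forall x\in X. \tag{1.3}$$
Their convergence rates depend on both exponents in (1.2), and they take $\|P_n\|=1$ as a harmless normalization. However, all three requirements concern the same norm. For commuting $P_n$ the usual renorming $\sup_n\|P_nx\|$ gives $\|P_n\|=1$, but it may destroy even strict convexity. We ask whether the three requirements can be met together, and with which exponents.

In [12], Pisier characterized the exponents available for each modulus separately. The problem of obtaining both exponents in one norm, without projections, is settled in the recent preprint [4] of Fang, Hu, Bao and Liu. In [5], Guirao and Hájek proved that a basis of a superreflexive space can be made monotone by a uniformly convex renorming, and also by a uniformly smooth one. That statement does not prescribe the exponents.

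We prove two results. Theorem 1 shows that neither exponent is lost if we pass to a subsequence of $\{X_n\}$ and, when the $P_n$ do not commute, change the projections. Theorem 2 treats a whole prescribed sequence of commuting projections. There a loss can be unavoidable, even in Hilbert space, and we determine it up to the endpoint.

By a *decomposition* of $X$ we mean finite-rank projections $S_n$, $n\ge0$, with
$$S_0=0,\qquad S_mS_n=S_{\min(m,n)},\qquad S_nx\to x\quad\forall x\in X.$$
The partial sum projections of a Schauder basis are an example. Vectors $x_i\in(S_{m_i}-S_{m_{i-1}})X$, where $m_0<m_1<\dots<m_l$, are called *successive blocks*. The decomposition has an *upper*, respectively *lower*, *$b$-estimate* if all successive blocks satisfy
$$\Big\|\sum x_i\Big\|^b\le C\sum\|x_i\|^b,\qquad\text{respectively}\qquad \Big\|\sum x_i\Big\|^b\ge c\sum\|x_i\|^b .$$
These estimates pass to subsequences of $\{S_n\}$. If $X$ is reflexive, $\{S_n^*\}$ is a decomposition of $X^*$, and it has an upper $b'$-estimate exactly when $\{S_n\}$ has a lower $b$-estimate.

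For a uniformly smooth norm, $J(x)=U(x)/\|x\|$ is the norming functional of $x\ne0$. It is norm-continuous in $x$. A *contraction* is a linear operator of norm at most one. The letters $c,C$ denote positive constants that may change from line to line.

## 2. MAIN RESULT

**Theorem 1.** *Assume (1.3). The following conditions are equivalent:*

*(i) $X$ has an equivalent $p$-smooth norm and an equivalent $q$-convex norm;*

*(ii) there are indices $n_1<n_2<\cdots$, a decomposition $\{R_k\}$ with $R_kX=X_{n_k}$, and one equivalent norm which is $p$-smooth and $q$-convex and satisfies $\|R_k\|=1$ for all $k\ge1$.*

*If the $P_n$ commute, one can take $R_k=P_{n_k}$.*

The proof uses four lemmas, the last of which contains the main construction. The first allows us to treat the two moduli separately. Without the operators, it is the result of [4]. The idea of alternating sums of norms and of dual norms goes back to Asplund [1].

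**Lemma 1.** *Let $p<q$. Suppose that all operators of a family $\mathcal B$ are contractions for an equivalent $q$-convex norm $\|\cdot\|_0$ and for an equivalent $p$-smooth norm $\|\cdot\|_1$. Then they are contractions for an equivalent norm which is both $q$-convex and $p$-smooth.*

*Proof.* Put $f_i=\frac12\|\cdot\|_i^2$ and let $0<\lambda,\mu\le1$. We first solve the system
$$f=f_1+\lambda g,\qquad g(x)=\inf_{v\in X}\big\{f_0(x-v)+\mu^{-1}f(v)\big\}. \tag{2.1}$$
Start from $f=f_1+\lambda f_0$ and apply the two formulas repeatedly. The iterates decrease, and since infima commute, their limit solves (2.1). Both operations preserve convexity, evenness, homogeneity of degree two, and the inequalities $f(Bx)\le f(x)$ for $B\in\mathcal B$. Also $f_1\le f\le f_1+f_0$. Hence $|x|=\sqrt{2f(x)}$ is an equivalent norm for which $\mathcal B$ consists of contractions.

Set
$$\omega_f(t)=\sup\{\Delta f(x,h):\|x\|\le1,\ \|h\|\le t\},\qquad 0<t\le1 .$$
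The constants $C,L$ below do not depend on $\lambda,\mu$. By (1.2), $\omega_{f_1}(t)\le Ct^p$. Since $g$ is convex and $0\le g\le f_0$, we have $\omega_g(t)\le Ct$.

Let $\|x\|\le1$. By reflexivity the infimum in (2.1) is attained at some $v$. Then
$$\mu^{-1}f_1(v)\le f_0(x)-f_0(x-v)\le C\|v\|,$$
so $\|v\|\le L\mu$. Suppose that $L\mu\le1$. Using $v\pm h$ in the definition of $g(x\pm h)$ gives $\Delta g(x,h)\le\mu^{-1}\Delta f(v,h)$. By homogeneity,
$$\omega_g(t)\le L^2\mu\,\omega_f\big(t/(L\mu)\big),\qquad t\le L\mu .$$
For $L\mu\le t\le1$ we have $\omega_g(t)\le Ct\le C\mu^{1-p}t^p$. Therefore the finite number $s(\tau)=\sup_{\tau\le t\le1}t^{-p}\omega_f(t)$ satisfies
$$s(\tau)\le C+C\lambda\mu^{1-p}\big(1+s(\tau)\big).$$
If $\lambda\mu^{1-p}$ is small, $s(\tau)$ stays bounded as $\tau\to0$. Then both $\omega_f(t)$ and $\omega_g(t)$ are $O(t^p)$.

For the Fenchel conjugates, (2.1) gives
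$$g^*=f_0^*+\mu f^*,\qquad f^*(\xi)=\inf_{\eta\in X^*}\big\{f_1^*(\xi-\eta)+\lambda^{-1}g^*(\eta)\big\}.$$
This is a system of the same form. So $\omega_{f^*}(t)=O(t^{q'})$ if $\lambda$ and $\mu\lambda^{1-q'}$ are small.

All these conditions hold for $\lambda=\mu^\theta$ with $p-1<\theta<q-1$ and small $\mu$. Finally, for $|x|=1$,
$$\tfrac12(|x+h|+|x-h|)\le\big(1+2\Delta f(x,h)\big)^{1/2}\le1+\Delta f(x,h).$$
Thus $|\cdot|$ is $p$-smooth. In the same way its dual norm $\sqrt{2f^*}$ is $q'$-smooth. ■

The next two lemmas are known in substance, see [8] and [13] respectively. We include their short proofs.

**Lemma 2.** *If $X$ is reflexive and (1.3) holds, some subsequence of $\{X_n\}$ is the sequence of ranges of a decomposition.*

*Proof.* Let $K=\sup_n\|P_n\|$, $S_1=P_1$ and $m_1=1$. Suppose that a projection $S_k$ onto $X_{m_k}$ is given. The space of operators from $X$ to $X_{m_k}$ is a finite power of $X^*$, and $S_kP_n\to S_k$ weakly in it. By Mazur's theorem, some finite convex combination $B$ of the $P_n$ satisfies $\|S_k(I-B)\|\le1$.

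Take $m_{k+1}$ larger than $m_k$ and than all indices occurring in $B$. With $P=P_{m_{k+1}}$, put
$$S_{k+1}=P+\big(B+S_k(I-B)\big)(I-P).$$
This is a projection onto $X_{m_{k+1}}$ of norm at most $K+(K+1)^2$, and $S_kS_{k+1}=S_{k+1}S_k=S_k$. Since $\bigcup X_n$ is dense, $S_kx\to x$ for every $x$. ■

**Lemma 3.** *If the norm of $X$ is $p$-smooth, every decomposition has a subsequence with an upper $p$-estimate.*

*Proof.* The map $J$ sends the unit sphere of a finite-dimensional subspace to a compact set, and $S_n^*\to I$ uniformly on compact sets. So we can choose $m_1<m_2<\cdots$ with
$$|\langle J(x),y\rangle|\le2^{-k}\|y\|,\qquad 0\ne x\in S_{m_k}X,\quad y\in\ker S_{m_{k+1}}.$$
For such $x,y$, convexity and (1.1) give
$$\|x+y\|^p\le\|x\|^p+p\|x\|^{p-1}\langle J(x),y\rangle+C\|y\|^p\le(1+p2^{-k})\|x\|^p+C\|y\|^p .$$
Given successive blocks for $\{S_{m_k}\}$, apply this inequality repeatedly to the odd-numbered blocks, and separately to the even-numbered ones. The estimate follows because $\prod_k(1+p2^{-k})<\infty$. ■

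**Lemma 4.** *Let the norm of $X$ be $q$-convex and uniformly smooth. Let $\{S_n\}$ have a lower $q$-estimate and an upper $r$-estimate, where $1<r<q$. Then some subsequence of $\{S_n\}$ consists of contractions for an equivalent $q$-convex norm.*

*Proof.* We shall choose $0=n_0<n_1<\cdots$, starting with $n_1=1$. Write
$$R_k=S_{n_k},\qquad Y_k=R_kX,\qquad D_k=R_k-R_{k-1}.$$

*Step 1: an auxiliary functional.* The seminorms $|y|_k=\sup_{n\ge n_k}\|(S_n-R_k)y\|$ satisfy
$$\|y-R_ky\|\le|y|_k\le C\|y\|,\qquad |S_my|_k\le|y|_k\ \ \forall m,\qquad |y|_k=0\ \text{ on }Y_k.$$
Put
$$G(y)=\|y\|+\sum_{i\ge1}2^{-i}|y|_i,\qquad g(y)=\|y\|^q+G(y)^q.$$
Let $g_k$ be defined in the same way, with the sum restricted to $i\le k$. It depends only on $n_1,\dots,n_k$, and $g=g_k$ on $Y_{k+1}$. Both $\Delta g(y,h)$ and $\Delta g_k(y,h)$ are at least $c\|h\|^q$.

For $0\ne z\in Y_{k+1}$ we claim that
$$\|(I-R_{k+1}^*)J(z)\|\le2^{-k-2}\quad\Longrightarrow\quad g(z+v)\ge g(z)\quad\forall v\in\ker R_{k+1}. \tag{2.2}$$
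Indeed, put $\eta=2^{-k-2}\|v\|$. Then $\|z+v\|\ge\|z\|-\eta$. No seminorm $|\cdot|_i$ decreases when $z$ is replaced by $z+v$, and $|\cdot|_{k+1}$ increases by at least $\|v\|$. Thus $G(z+v)\ge G(z)+\eta$, and
$$g(z+v)-g(z)\ge q\eta\big(G(z)^{q-1}-\|z\|^{q-1}\big)\ge0.$$

*Step 2: the choice of indices.* Suppose that $n_1,\dots,n_k$ are chosen, and let $n>n_k$. Call $y\in S_nX$ *$n$-optimal* if either $y\in Y_k$, or for some $\lambda\ge0$ the vector $y-R_ky$ minimizes
$$w\mapsto g_k(R_ky+w)+\lambda\|w\|^q\qquad\text{on }(S_n-R_k)X.$$
We claim that for all large $n$,
$$\|(I-S_n^*)J(y)\|<2^{-k-2}\quad\text{for every $n$-optimal }y\neq0. \tag{2.3}$$

Otherwise, by homogeneity, there are $n$-optimal unit vectors $y_n$ violating (2.3) for infinitely many $n$. A norm-convergent subsequence of $\{y_n\}$ would give a contradiction, since $J$ is continuous and $S_n^*\to I$ uniformly on compact sets. We produce such a subsequence.

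Write $y_n=a_n+w_n$ with $a_n=R_ky_n$. We may assume that $a_n\to a$. If infinitely many $w_n$ vanish, we are done. Otherwise we may assume that the corresponding parameters $\lambda_n$ tend to some $\lambda\in[0,\infty]$. If $\lambda=\infty$, the inequality $\lambda_n\|w_n\|^q\le g_k(a_n)$ gives $w_n\to0$.

If $\lambda<\infty$, put $\psi(w)=g_k(a+w)+\lambda\|w\|^q$. For any $w\in\ker R_k$, compare the minimizer $w_n$ with $S_nw$. Since $g_k$ is uniformly continuous on bounded sets, we get $\limsup\psi(w_n)\le\psi(w)$. Thus $\{w_n\}$ is a minimizing sequence for $\psi$ on $\ker R_k$. It is Cauchy because $\Delta\psi(w,h)\ge c\|h\|^q$.

This proves the claim. We take for $n_{k+1}$ any $n>n_k$ satisfying (2.3).

*Step 3: the new norm.* Put $\beta=q/r-1>0$ and $H(s,t)=s^qt^{-\beta}$ for $s,t\ge0$, with $H(0,0)=0$ and $H(s,0)=\infty$ for $s>0$. For positive weights $a_i$ and finite values $H(s_i,t_i)$, Hölder's inequality gives
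$$\Big(\sum a_is_i^r\Big)^{q/r}\le\Big(\sum a_iH(s_i,t_i)\Big)\Big(\sum a_it_i\Big)^\beta. \tag{2.4}$$
In particular, $H$ is convex. It is also lower semicontinuous, nondecreasing in $s$ and nonincreasing in $t$.

Let $w$ range over $\bigcup Y_k$. Let $\pi=(\pi_i)_{i\ge1}$ range over the nonnegative sequences with $\sum\pi_i\le1$, and put $\sigma_i=1-\sum_{l<i}\pi_l$. Define
$$\Psi(x,w,\pi)=\sum_{i\ge1}\Big[H\big(\|D_iw\|,\pi_i\big)+H\big(\|D_iw\|+2\|D_ix\|,\sigma_i\big)\Big], \tag{2.5}$$
$$\Phi(x,w,\pi)=g(x+w)+\Psi(x,w,\pi),\qquad F(x)=\inf_{w,\pi}\Phi(x,w,\pi).$$
Here $w$ is a correction of $x$. The first terms in (2.5) make corrections expensive enough to preserve $q$-convexity. The second terms pay for the correction needed when $x$ is truncated.

The function $\Phi$ is jointly convex. Hence $F$ is convex, and it is even and homogeneous of degree $q$. By the lower $q$-estimate,
$$0\le F(x)\le\Phi(x,0,0)=g(x)+2^q\sum\|D_ix\|^q\le C\|x\|^q.$$

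We use the two-point inequality of Bonami and Beckner, which holds in every normed space (see [11, Section 1.e]). With $\gamma=\sqrt{(r-1)/(q-1)}$, it reads
$$\Big(\tfrac12\sum_\pm\|a\pm\gamma b\|^q\Big)^{1/q}\le\Big(\tfrac12\sum_\pm\|a\pm b\|^r\Big)^{1/r}. \tag{2.6}$$
Take two triples $(x\pm h,w\pm v,\pi^\pm)$ at which $\Phi$ is finite, and put $\pi=(\pi^++\pi^-)/2$. If $\pi_i>0$, then (2.4), (2.6) and (1.1) give
$$\begin{aligned}
\tfrac12\sum_\pm H\big(\|D_i(w\pm v)\|,\pi_i^\pm\big)&\ge\pi_i^{-\beta}\Big(\tfrac12\sum_\pm\|D_iw\pm D_iv\|^r\Big)^{q/r}\\
&\ge H(\|D_iw\|,\pi_i)+c\gamma^qH(\|D_iv\|,\pi_i).
\end{aligned}$$
If $\pi_i=0$, the first and last expressions both vanish. Moreover, by (2.4) and the upper $r$-estimate,
$$\sum_iH(\|D_iv\|,\pi_i)\ge\Big(\sum_i\|D_iv\|^r\Big)^{q/r}\ge c\|v\|^q.$$
The second terms in (2.5) are convex, and $g$ contributes $c\|h+v\|^q$. Therefore
$$\tfrac12\sum_\pm\Phi(x\pm h,w\pm v,\pi^\pm)\ge\Phi(x,w,\pi)+c\big(\|h+v\|^q+\|v\|^q\big)\ge F(x)+c\|h\|^q.$$
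Taking infima, we obtain $\Delta F(x,h)\ge c\|h\|^q$. At $x=0$ this gives $F(h)\ge c\|h\|^q$. So $F^{1/q}$ is an equivalent $q$-convex norm.

*Step 4: the projections are contractions.* Fix $k\ge1$ and $x^0\in Y_k$. We must show that $F(x)\ge F(x^0)$ whenever $R_kx=x^0$.

Consider the finite-dimensional set
$$\mathcal K=\{(w,\pi):\ w\in Y_{k+1},\ \pi_1+\dots+\pi_{k+1}=1\}.$$
On $\mathcal K$ the function $\Phi(x^0,\cdot,\cdot)$ is lower semicontinuous and coercive, and it is finite at $w=0$, $\pi_{k+1}=1$. So it attains its minimum $\Phi^0\ge F(x^0)$ at some $(w^0,\pi^0)$.

On $\mathcal K$, the term with index $k+1$ in $\Psi(x^0,w,\pi)$ equals $2H(\|D_{k+1}w\|,\pi_{k+1})$. Varying only $D_{k+1}w$, we see that $y^0=x^0+w^0$ is $n_{k+1}$-optimal. Indeed, $y^0\in Y_k$ if $\pi^0_{k+1}=0$, and otherwise we take $\lambda=2(\pi^0_{k+1})^{-\beta}$.

Now let $(x,w,\pi)$ be any triple with $R_kx=x^0$ and finite $\Phi$. Put $y=x+w$ and
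$$w'=R_{k+1}w+D_{k+1}x,\qquad\pi'=(\pi_1,\dots,\pi_k,\sigma_{k+1},0,0,\dots).$$
Then $(w',\pi')\in\mathcal K$ and $x^0+w'=R_{k+1}y$.

We compare $\Psi(x^0,w',\pi')$ with $\Psi(x,w,\pi)$. The first $k$ terms coincide, and the terms of the former with $i>k+1$ vanish. For $i=k+1$, put $s=\|D_{k+1}w\|$ and $b=\|D_{k+1}x\|$. Since $\pi_{k+1}\le\sigma_{k+1}$, convexity gives
$$2H(\|D_{k+1}w'\|,\sigma_{k+1})\le2H(s+b,\sigma_{k+1})\le H(s,\pi_{k+1})+H(s+2b,\sigma_{k+1}).$$
Hence $\Psi(x^0,w',\pi')\le\Psi(x,w,\pi)$, and so
$$\Phi(x,w,\pi)\ge\Phi^0+g(y)-g(R_{k+1}y). \tag{2.7}$$

Apply (2.7) to the triple $(1-\theta)(x^0,w^0,\pi^0)+\theta(x,w,\pi)$, where $0<\theta<1$. With $y^\theta=(1-\theta)y^0+\theta y$, the convexity of $\Phi$ yields
$$\theta\big(\Phi(x,w,\pi)-\Phi^0\big)\ge g(y^\theta)-g(R_{k+1}y^\theta). \tag{2.8}$$
Suppose that $y^0\ne0$. As $\theta\to0$, we have $R_{k+1}y^\theta\to y^0$. By the strict inequality (2.3) and the continuity of $J$, (2.2) applies to $z=R_{k+1}y^\theta$ for small $\theta$. The right side of (2.8) is then nonnegative. If $y^0=0$, that side is $O(\theta^q)$, and we divide by $\theta$ and let $\theta\to0$.

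In both cases $\Phi(x,w,\pi)\ge\Phi^0\ge F(x^0)$. Taking the infimum over $w,\pi$ completes the proof. ■

*Proof of Theorem 1.* Only (i)$\Rightarrow$(ii) needs proof. The space is reflexive, so Lemma 2 gives a decomposition whose ranges form a subsequence of $\{X_n\}$. If the $P_n$ commute, we use $\{P_n\}$ itself. Apply Lemma 3 in $X$ and then in $X^*$. We obtain a subsequence $\{S_n\}$ with an upper $p$-estimate and a lower $q$-estimate. We may assume that $S_1\ne0$.

If $p=q=2$, then $X$ has type 2 and cotype 2. By Kwapień's theorem [9], it has an equivalent Hilbert norm $\|\cdot\|_H$. The equivalent Hilbert norm $\big(\sum_n\|(S_n-S_{n-1})x\|_H^2\big)^{1/2}$ satisfies (ii).

Let $p<q$. By Lemma 1 with $\mathcal B=\emptyset$, we may assume that the norm of $X$ is $p$-smooth and $q$-convex. Lemma 4 with $r=p$ gives a subsequence consisting of contractions for an equivalent $q$-convex norm.

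Apply Lemma 4 in $X^*$ to the adjoints of this subsequence, with $(p',q')$ in place of $(q,r)$. By duality, a further subsequence $\{R_k\}$ also consists of contractions for an equivalent $p$-smooth norm on $X$. Lemma 1 with $\mathcal B=\{R_k\}$ gives (ii). ■

We now turn to a decomposition from which no projection may be omitted.

**Theorem 2.** *Let $\{S_n\}$ be a decomposition of $X$.*

*(i) If all $S_n$ are contractions for an equivalent $p$-smooth norm, then $\{S_n\}$ has an upper $p$-estimate. If they are contractions for an equivalent $q$-convex norm, it has a lower $q$-estimate.*

*(ii) Suppose that $X$ has an equivalent $p$-smooth norm and an equivalent $q$-convex norm. Suppose also that $\{S_n\}$ has an upper $p_1$-estimate and a lower $q_1$-estimate, where $p_1>p$ and $1<q_1<q$. Then $X$ has an equivalent norm which is $p$-smooth and $q$-convex and satisfies*
$$\|S_n-S_m\|\le1,\qquad 0\le m\le n.$$

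For (ii) we need a maximal inequality. Its proof combines Lépingle's stopping times [10] with the approximation by step functions familiar from Young's integral. Put $S_\infty=I$. Let $\varepsilon_1,\varepsilon_2,\dots$ be independent symmetric signs, with natural filtration $\{\mathcal F_t\}$. A sequence is *predictable* if its term with index $t$ depends only on $\varepsilon_1,\dots,\varepsilon_{t-1}$.

**Lemma 5.** *Let the norm of $X$ be $p$-smooth, and let $\{S_n\}$ have an upper $b$-estimate with $b>p$. For predictable $v_1,\dots,v_T\in X$,*
$$\mathbb E\sup_m\Big\|\sum_{t=1}^T\varepsilon_tS_{m_t}v_t\Big\|^p\le C\sum_{t=1}^T\mathbb E\|v_t\|^p.$$
*The supremum is over all monotone sequences $m_1,\dots,m_T$ in $\{0,1,\dots,\infty\}$, and $C$ does not depend on $T$.*

*Proof.* Put
$$M_t=\sum_{s\le t}\varepsilon_sv_s,\qquad M_t^*=\max_{s\le t}\|M_s\|,\qquad M^*=M_T^*,\qquad \mathcal E=\sum_t\mathbb E\|v_t\|^p.$$
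For stopping times $\tau\le\tau'\le T$, iteration of (1.1) gives
$$\mathbb E\big(\|M_{\tau'}-M_\tau\|^p\mid\mathcal F_\tau\big)\le C\,\mathbb E\Big(\sum_{\tau<t\le\tau'}\|v_t\|^p\ \Big|\ \mathcal F_\tau\Big). \tag{2.9}$$
By Doob's inequality, $\mathbb E(M^*)^p\le C\mathcal E$.

Fix $j\in\mathbb Z$. Let $\tau_0=0$, and let $\tau_{i+1}$ be the first $t\in(\tau_i,T]$ with $\|M_t-M_{\tau_i}\|>2^j$, or $\infty$ if there is none. Let $\nu_j$ be the number of finite $\tau_i$ with $i\ge1$. It vanishes unless $2^j<M^*$. Set $M_t^j=M_{\tau_i}$ for $\tau_i\le t<\tau_{i+1}$. Then $\|M_t-M_t^j\|\le2^j$, and
$$M_t=\sum_{j\in\mathbb Z}(M_t^j-M_t^{j+1}). \tag{2.10}$$
The term with index $j$ is bounded by $3\cdot2^j$, starts at zero, and changes its value at most $\nu_j+\nu_{j+1}$ times.

Summation by parts gives
$$\sum_{t=1}^T\varepsilon_tS_{m_t}v_t=S_{m_T}M_T-\sum_{t=1}^{T-1}(S_{m_{t+1}}-S_{m_t})M_t .$$
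Insert (2.10) in the last sum. For fixed $j$, the sum over each interval of constancy telescopes to one block of norm at most $C2^j$. Since $m$ is monotone, these blocks occupy disjoint intervals of indices. The upper $b$-estimate extends by continuity to an infinite last block, so
$$W:=\sup_m\Big\|\sum_t\varepsilon_tS_{m_t}v_t\Big\|\le C\Big(M^*+\sum_j2^j\nu_j^{1/b}\Big).$$

Fix $0<a<b-p$ and put
$$V=\sum_{2^j<M^*}(2^j/M^*)^a\,2^{jp}\nu_j .$$
For $2^j<M^*$ we have
$$2^j\nu_j^{1/b}\le V^{1/b}(M^*)^{1-p/b}(2^j/M^*)^{(b-p-a)/b}.$$
Summing the geometric series and using Young's inequality, we get $W^p\le C\big((M^*)^p+V\big)$.

It remains to estimate $\mathbb EV$. The first stopping times $\tau_1$, over all $j$, contribute at most $C(M^*)^p$ to $V$. For $i\ge1$ and $\tau_i<\infty$, the contribution of $\tau_{i+1}$ is at most
$$(2^j/M^*_{\tau_i})^a\,\|M_{\tau_{i+1}\wedge T}-M_{\tau_i}\|^p.$$
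For $\tau_i<t\le\tau_{i+1}\wedge T$ we have $2^j<M^*_{\tau_i}\le M^*_{t-1}\le2M^*_{\tau_i}$. Thus (2.9) yields
$$\mathbb EV\le C\mathcal E+C\,\mathbb E\sum_t\|v_t\|^p\sum_{2^j<M^*_{t-1}}(2^j/M^*_{t-1})^a\le C\mathcal E .\qquad ■$$

*Proof of Theorem 2.* (i) Let $P$ be a contractive projection, $y=Px$ and $h=x-y$. Then $\|y+th\|\ge\|y\|$ for all real $t$. Apply (1.1) to $(y,h)$ in the smooth case, and to $(y+h/2,h/2)$ in the convex case. We get, respectively,
$$\|x\|^p\le\|Px\|^p+C\|x-Px\|^p,\qquad\|x\|^q\ge\|Px\|^q+c\|x-Px\|^q.$$
For the partial sums of successive blocks, these inequalities telescope to the required estimates.

(ii) Equip $X$ with a $p$-smooth norm. We adapt Pisier's renorming [12] by allowing projections between the steps of the martingale. Let $\mathcal B=\{S_n-S_m:0\le m\le n\le\infty\}$. A *strategy* consists of an integer $T\ge0$ and predictable $B_t\in\mathcal B$, $v_t\in X$ for $1\le t\le T$. It determines the process
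$$Z_0=x,\qquad Z_t=B_tZ_{t-1}+\varepsilon_tv_t.$$

A product of members of $\mathcal B$ is the projection belonging to the intersection of their index intervals. Hence we can write $B_T\cdots B_{t+1}=S_{m_t}-S_{l_t}$, with $m_t$ nondecreasing and $l_t$ nonincreasing in $t$. Thus
$$Z_T=B_T\cdots B_1x+\sum_t\varepsilon_t(S_{m_t}-S_{l_t})v_t.$$
By Lemma 5, there is a constant $C_0$ such that every strategy satisfies
$$\mathbb E\|Z_T\|^p\le C_0\Big(\|x\|^p+\sum_t\mathbb E\|v_t\|^p\Big).$$
Taking the supremum over all strategies, define
$$f(x)=\sup\ \mathbb E\Big(\|Z_T\|^p-C_0\sum_t\|v_t\|^p\Big).$$

Then $\|x\|^p\le f(x)\le C_0\|x\|^p$, and $f$ is even and homogeneous of degree $p$. It is convex, because $Z_T$ is affine in $x$ for each strategy. Strategies beginning with $B_1=B$, $v_1=0$ show that $f(Bx)\le f(x)$ for $B\in\mathcal B$. Strategies beginning with $B_1=I$, $v_1=h$ show that $\Delta f(x,h)\le C_0\|h\|^p$. So $f^{1/p}$ is an equivalent $p$-smooth norm for which $\mathcal B$ consists of contractions.

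The decomposition $\{S_n^*\}$ has an upper $q_1'$-estimate, and $q_1'>q'$. The same construction in $X^*$ gives, by duality, an equivalent $q$-convex norm on $X$ for which $\mathcal B$ consists of contractions. Since $X$ is infinite-dimensional, $p_1\le q_1$, and hence $p<q$. Lemma 1 finishes the proof. ■

Let $X$ be superreflexive, with a decomposition $\{S_n\}$. Let $p_X$ be the supremum of the smoothness exponents, and $q_X$ the infimum of the convexity exponents, of equivalent norms on $X$. Let $p_S$ be the supremum of the exponents of upper estimates for $\{S_n\}$, and $q_S$ the infimum of those of lower estimates.

By [12], $p_X>1$ and $q_X<\infty$. By the Gurarii–James theorem [7], normalized basic sequences in $X$ with a common basis constant satisfy uniform upper and lower estimates with exponents in $(1,\infty)$. Thus $p_S>1$ and $q_S<\infty$, and Theorem 2 gives the following quantitative form of the theorem of [5].

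**Corollary.** *Let $\{S_n\}$ be a decomposition of a superreflexive space $X$, and put*
$$p_*=\min\{p_X,p_S\}>1,\qquad q_*=\max\{q_X,q_S\}<\infty.$$
*If $1<p<p_*$ and $q>q_*$, all $S_n-S_m$ are contractions for one equivalent norm which is $p$-smooth and $q$-convex. No equivalent norm making all $S_n$ contractions is $p$-smooth with $p>p_*$, or $q$-convex with $q<q_*$.*

**Remarks.** 1. For prescribed projections the loss can be arbitrarily large, even in Hilbert space. Following Babenko's example, let $X=L^2((-\pi,\pi),|\tan(t/2)|^a\,dt)$ with $0<a<1$. The weight satisfies the $A_2$ condition, so the Fourier partial sums form a decomposition [6]. The norms $\|\cos kt\|$ are bounded above and away from zero, while
$$\Big\|\sum_{k=1}^n\cos kt\Big\|^2\le Cn^{1-a},\qquad\Big\|\sum_{k=1}^n(-1)^k\cos kt\Big\|^2\ge cn^{1+a}.$$
Indeed, the first sum is $O(\min\{n,1/|t|\})$, and the second is at least $n/2$ on $(\pi-1/n,\pi)$. By Theorem 2(i), making all Fourier partial sums contractive forces $q\ge2/(1-a)$ and $p\le2/(1+a)$. So the subsequence cannot be omitted from the last assertion of Theorem 1.

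2. We do not know whether Theorem 2(ii) remains true with $p_1=p$ or $q_1=q$. Theorem 1 has no such endpoint restriction.

## 3. AN APPLICATION

We return to the problem of [14]. Assume (1.3) and condition (i) of Theorem 1, and give $X$ the norm from (ii). Then both inequalities (1.2) hold on bounded sets, and $\|R_k\|=1$. In this section, the duality mapping and the least-norm solution refer to this norm.

Let $\varphi_0,\dots,\varphi_N$ be continuous convex functionals on $X$ with Gâteaux derivatives $A_j$. Suppose that they have a common minimizer, and let $u$ be the one of least norm. Let $A_j^\delta:X\to X^*$ be monotone and hemicontinuous, with
$$\|A_j^\delta(x)-A_j(x)\|\le\delta\,\ell(\|x\|),$$
where $\ell$ is bounded on bounded sets. For $0<\alpha\le1$ and $0=\lambda_0<\dots<\lambda_N<1$, put
$$\mathcal A=\sum_{j=0}^N\alpha^{\lambda_j}A_j^\delta+\alpha U.$$
As in [14], the equation
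$$R_k^*\mathcal A(x)=0,\qquad x\in X_{n_k}, \tag{3.1}$$
has a unique solution $x^\delta_{\alpha,k}$. It depends on the subspace $X_{n_k}$ but not on the projection onto it. Set
$$r_j(x)=\varphi_j(x)-\varphi_j(u),\qquad e_k=\max_j r_j(R_ku).$$
Because $\|R_k\|=1$, the discretization enters the next estimate only through $e_k$, with no separate term in $\|u-R_ku\|$.

**Theorem 3.** *Suppose that, for some constants $\kappa_j\ge0$, the following source condition holds:*
$$\langle U(u),u-x\rangle\le\sum_{j=0}^N\kappa_j\sqrt{r_j(x)}\qquad\text{for }\|x\|\le\|u\|+1. \tag{3.2}$$
*If $(\delta+e_k)/\alpha$ is sufficiently small, then*
$$\|x^\delta_{\alpha,k}-u\|\le C\Big(\frac\delta\alpha\Big)^{1/(q-1)}+C\Big(\frac{e_k}\alpha+\sum_{j=0}^N\kappa_j^2\alpha^{1-\lambda_j}\Big)^{1/q},$$
*with $C$ independent of $\delta,\alpha,k$.*

*Proof.* Write $x=x^\delta_{\alpha,k}$, $u_k=R_ku$ and $\rho=\|u\|+1$. Let $z\in X_{n_k}$ with $\|z\|\le\rho$. Since $\|R_k\|=1$, we have $\|u_k\|\le\|u\|$ and $\|z-u_k\|\le\|z-u\|$. By convexity,
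$$\langle\mathcal A(z),z-u_k\rangle\ge\sum_j\alpha^{\lambda_j}r_j(z)+\frac\alpha2\big(\|z\|^2-\|u\|^2\big)-C\big(e_k+\delta\|z-u\|\big). \tag{3.3}$$

If $\|x\|>\rho$, choose $z$ of norm $\rho$ on the segment from $u_k$ to $x$. By monotonicity and (3.1), the left side of (3.3) is nonpositive. The right side is positive for small $(\delta+e_k)/\alpha$. Hence $\|x\|\le\rho$, and (3.3) holds at $z=x$ with left side zero.

Integrating the first inequality of (1.2) gives
$$\tfrac12\big(\|x\|^2-\|u\|^2\big)\ge\langle U(u),x-u\rangle+c\|x-u\|^q.$$
Now use (3.2) and $\alpha\kappa_j\sqrt{r_j}\le\alpha^{\lambda_j}r_j+\frac14\kappa_j^2\alpha^{2-\lambda_j}$. We obtain
$$\|x-u\|^q\le C\Big(\frac\delta\alpha\|x-u\|+\frac{e_k}\alpha+\sum_j\kappa_j^2\alpha^{1-\lambda_j}\Big).$$
Young's inequality completes the proof. ■

For example, let $\varphi_0(x)=\frac12\|Kx-b\|^2$, where $K$ is a bounded linear operator into a Hilbert space, and suppose that $U(u)$ lies in the range of $K^*$. Then (3.2) holds with $\kappa_j=0$ for $j\ge1$. As $\delta\to0$ and $k\to\infty$, the a priori choice $\alpha=\delta^{q/(2q-1)}+\sqrt{e_k}$ gives
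$$\|x^\delta_{\alpha,k}-u\|=O\big(\delta^{1/(2q-1)}+e_k^{1/(2q)}\big).$$
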